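# Learning the Optimal Allocation in Region-Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In region-based active learning, one predictor is learned on each cell of a fixed partition, and the learner must divide its effort among the cells. The ORIWAL algorithm of Cortes et al. [2019] does this by optimizing an upper bound. We give an allocation algorithm, SHARE, that competes with the best allocation for the unknown distribution. It treats the regional learners as black boxes and loses only universal constant factors in error and in cost, whatever the number of regions.

With a new subroutine, SIWAL, it reaches excess error $\epsilon$ with a number of labels whose leading term is of order

$$\frac{K}{\epsilon^2}\Big[\Big(\sum_k (\mathsf p_kR_k^*)^{2/3}\log^{1/3}|\mathcal H_k|\Big)^3+\Big(\sum_k\mathsf p_kR_k^*\Big)^2\log\frac1\delta\Big].$$

Here $\mathsf p_k$, $\mathcal H_k$ and $R_k^*$ are the mass, the hypothesis set and the unknown best-in-class error of region $k$, and $K$ is the slope asymmetry of the loss. We prove a similar bound on the number of points processed. Lower bounds show that both leading terms are minimax optimal, up to universal constants, for each profile of regional errors.

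## 1 Introduction

Labels are usually the expensive part of a training sample. An active learner tries to reduce this expense by choosing which points to have labeled. We work in the on-line setting, where i.i.d. points arrive one at a time and each decision is final.

General algorithms for this setting mostly request labels where the surviving hypotheses disagree [Cohn et al., 1994, Dasgupta et al., 2008], and their guarantees involve the disagreement coefficient [Hanneke, 2007]. The IWAL algorithm of Beygelzimer et al. [2009] extends the approach to general losses. For the zero-one loss, Hanneke [2025] removed the disagreement coefficient from the leading term. He obtained the term $(R^*/\epsilon)^2(\mathrm{VC}+\log(1/\delta))$, which is optimal among bounds that describe the noise only through the overall best-in-class error $R^*$.

Cortes et al. [2019] introduced the region-based scenario, and Cortes et al. [2020] extended it to learned partitions. This scenario adds an allocation problem: some regions need far more labels than others, and the learner does not know which. ORIWAL chooses its allocation by minimizing a generalization bound. The main guarantee for it [Cortes et al., 2019, Theorem 2] contains the regional disagreement coefficients $\theta_k$ and a union bound over regions and rounds. No lower bound accompanies it.

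Learning an allocation is well understood in stratified sampling, where the difficulty of a stratum is a variance that can be estimated [Étoré and Jourdain, 2010, Carpentier and Munos, 2011]. A related problem is to minimize the number of errors in a thresholding bandit [Tao et al., 2019]. In our case, the difficulty of a region is the whole cost curve of a learning algorithm, and that curve need not have a parametric form. Active multi-distribution learning [Rittler and Chaudhuri, 2023, Zhang and Zhou, 2025] has a different goal, namely the worst error of a single predictor over several distributions.

We prove three main results.

- **An oracle inequality for allocation (Theorem 2).** On every distribution, and for arbitrary self-terminating subroutines, SHARE matches the best division of the target error among the regions, up to universal constants and one unit of cost per region.
- **Explicit guarantees (Corollary 3).** With SIWAL as its subroutine, SHARE improves the leading terms of both bounds in Theorem 2 of Cortes et al. [2019], even if ORIWAL is given the best allocation in hindsight.
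- **Matching lower bounds (Theorem 4).** The leading terms are optimal jointly in the masses, the regional errors, the sizes of the hypothesis sets, the confidence and the slope asymmetry.

The table lists the coefficient of $1/\epsilon^2$ in each label bound, up to constants. There are $n$ regions, $T_k$ is the number of points that ORIWAL passes to region $k$, and

$$a_k=\mathsf p_kR_k^*,\qquad d_k=\log|\mathcal H_k|,\qquad L=\log(3/\delta).$$

| Algorithm | Coefficient of $1/\epsilon^2$ |
|---|---|
| ORIWAL, with the best $T_k$ in hindsight | $K^2\big(\sum_k(\theta_ka_k)^{2/3}(d_k+L+\log (nT_k))^{1/3}\big)^3$ |
| Hanneke [2025] on the aggregate class, zero-one loss | $(\sum_ka_k)^2\big(\sum_k\mathrm{VC}(\mathcal H_k)+L\big)$ |
| SHARE with SIWAL, and our lower bound | $K\big[(\sum_ka_k^{2/3}d_k^{1/3})^3+(\sum_ka_k)^2L\big]$ |

The gain over the second row can be a factor of order $n$. The optimal rate is attained by an improper predictor, which is randomized if the loss is not convex. We also give a proper, deterministic variant. It pays one factor $\theta_k$ in its label bound, where ORIWAL pays two.

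Section 2 fixes the notation and the scenario. Section 3 describes SIWAL, and Section 4 presents SHARE and its guarantees. Section 5 gives the lower bounds, and Section 6 lists open questions. All proofs are in the appendices.

## 2 Preliminaries

**Definitions.** Examples are drawn i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y=\{-1,+1\}$. The space $\mathcal X$ is partitioned into regions $\mathcal X_1,\dots,\mathcal X_n$. As in Cortes et al. [2019], their masses $\mathsf p_k>0$ are known. Region $k$ has conditional distribution $\mathcal D_k$ and a finite set $\mathcal H_k$ of at least two hypotheses with values in $\mathcal Z\subseteq\mathbb R$. We write $d_k=\log|\mathcal H_k|$, with natural logarithms throughout.

For a loss $\ell\colon\mathcal Z\times\mathcal Y\to[0,1]$, let $R(f)$ and $R_k(f)$ be the expected losses of a predictor $f$ under $\mathcal D$ and $\mathcal D_k$. If $f$ is randomized, these expectations include its internal randomness. Let $h_k^*$ minimize $R_k$ over $\mathcal H_k$, and put $R_k^*=R_k(h_k^*)$ and $R^*=\sum_k\mathsf p_kR_k^*$. A predictor is *proper* if it agrees with a member of $\mathcal H_k$ on each $\mathcal X_k$.

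We use two quantities from Beygelzimer et al. [2009]. The *slope asymmetry* $K$, denoted by $K_\ell$ in Cortes et al. [2019] and assumed finite, is the least $K\ge1$ such that

$$|\ell(z,y)-\ell(z',y)|\le K|\ell(z,y')-\ell(z',y')|\quad\text{for all }z,z',y,y'.$$

Next, let $\rho_x(h,g)=\max_y|\ell(h(x),y)-\ell(g(x),y)|$. The *disagreement coefficient* $\theta_k$ is the least $\theta\ge1$ such that, for all $r\ge0$,

$$\mathbb E_{x\sim\mathcal D_k}\max\big\{\rho_x(h,h_k^*): h\in\mathcal H_k,\ \mathbb E_{x'\sim\mathcal D_k}\rho_{x'}(h,h_k^*)\le r\big\}\le\theta r.$$

Constants hidden in $O(\cdot)$ are universal.

**Learning scenario.** In each round the learner is told the region of a new point, and it either discards the point or *queries* it. After a query it sees the point and must decide at once whether to request its label. Following the terminology and accounting of Cortes et al. [2019], we count queries and label requests, and discarded points are free.

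**Subroutines.** A subroutine for region $k$ takes an accuracy $\epsilon>0$, an exponent $s\ge1$ and a failure probability $\gamma\in(0,1)$. It queries points of $\mathcal X_k$, halts almost surely, and returns a predictor $f$. We call it *valid* if, for every distribution and every input, there is an event $G$, determined by its own data and coins, such that

$$\mathbb P(G)\ge1-\gamma,\qquad \mathbb E\Big[1_G\exp\Big(s\,\frac{R_k(f)-R_k^*}{\epsilon}\Big)\Big]\le e^s. \tag{1}$$

Any learner that halts with excess error at most $\epsilon$ with probability $1-\gamma$ is valid, and it can ignore $s$. Condition (1) is weaker than this. The extra freedom will let us keep $\log(1/\gamma)$ out of the leading terms.

## 3 Self-Terminating IWAL Algorithm

This section concerns one region, so we drop the index $k$. For $h\in V\subseteq\mathcal H$, define

$$b_V(x)=\max_{g,g'\in V}\rho_x(g,g'),\qquad \ell_V(h,x,y)=\ell(h(x),y)-\min_{g\in V}\ell(g(x),y).$$

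Then $0\le\ell_V\le b_V\le1$. We use the convention $0/0=0$, and $Q_t$ indicates whether the label is requested in round $t$.

If $\epsilon\ge1$, SIWAL returns any hypothesis without making a query. Otherwise it sets $B=\log(4|\mathcal H|/\gamma)$ and runs two stages.

**Stage 1: localization.** Start with $V_1=\mathcal H$ and $S_0\equiv0$. In round $t$, request the label with probability $b_{V_t}(x_t)$. For $h\in V_t$ set

$$S_t(h)=S_{t-1}(h)+\frac{Q_t\,\ell_{V_t}(h,x_t,y_t)}{b_{V_t}(x_t)},$$

and let $V_{t+1}=\{h\in V_t:S_t(h)\le17B\}$. Stop after the first round $t_0$ in which $\min_{h\in V_{t_0}}S_{t_0}(h)\ge2B$ or $t_0\ge B/\epsilon$. Put

$$V=V_{t_0+1},\qquad \nu=\frac{36B}{t_0},\qquad \eta=\frac{\epsilon}{8\nu},\qquad m=\Big\lceil\frac{16\nu(d+s)}{\epsilon^2}\Big\rceil.$$

**Stage 2: aggregation.** Take $m$ new points, numbered from 1, and let $w_1$ be uniform on $V$. Before round $t$, draw an *anchor* $g_t\sim w_t$. Request the label with probability $q_t(x_t)$, where

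$$q_t(x)=\max\Big\{\sum_{h\in V}w_t(h)\rho_x(h,g_t),\ 2\eta\, b_V(x)\Big\}.$$

Update the weights by

$$z_t(h)=\frac{\eta\,Q_t\,[\ell(h(x_t),y_t)-\ell(g_t(x_t),y_t)]}{q_t(x_t)},\qquad w_{t+1}(h)\propto\frac{w_t(h)}{1+z_t(h)}.$$

The randomized predictor $f_t$ is defined as follows. On input $x$ it draws $h\sim w_t$. It then predicts $g_t(x)$ with probability $2\eta\rho_x(h,g_t)/q_t(x)$, and $h(x)$ otherwise. SIWAL returns the uniform mixture $f$ of $f_1,\dots,f_m$.

If $\mathcal Z$ is an interval and $\ell$ is convex in its first argument, as the logistic loss is, we can return the mean prediction instead. This predictor is deterministic and its error is no larger.

**Proper variant.** In Stage 2, request each of the $m$ labels with probability $b_V(x_t)$, and return a minimizer over $V$ of the importance-weighted empirical loss.

Sampling according to the disagreement of weighted experts goes back to query by committee [Freund et al., 1997]. Our $q_t$ is closest to the rule of Castro et al. [2023] for the zero-one loss, which also has a floor proportional to the learning rate. The shift toward the anchor offsets part of the variance of the importance weights. Offsetting variance by a negative regret term is an idea used for curved losses by van der Hoeven et al. [2022].

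**Theorem 1 (SIWAL).** *SIWAL and its proper variant are valid. With probability at least $1-\gamma$, SIWAL makes*

$$O\Big(\frac{(d+s)R^*}{\epsilon^2}+\frac{B+s}{\epsilon}\Big)$$

*queries and requests*

$$O\Big(\frac{K(d+s)(R^*)^2}{\epsilon^2}+\min\Big\{\frac{B+s}{\epsilon},\ K\theta^2(B+s)\log\Big(2+\frac1\epsilon\Big)\Big\}\Big)$$

*labels. The same statement holds for the proper variant, with the label bound*

$$O\Big(K\theta\Big[\frac{(d+s)(R^*)^2}{\epsilon^2}+(B+s)\log\Big(2+\frac1\epsilon\Big)\Big]\Big).$$

For the zero-one loss, a leading term free of $\theta$ is due to Hanneke [2025], who uses a different algorithm. Theorem 1 covers general losses, and its leading terms do not involve $\gamma$. The second property is what lets us combine regions without a union bound in the leading terms.

## 4 Region-Based Active Learning

We now turn to the allocation problem, with an arbitrary valid subroutine on each region.

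### 4.1 The SHARE Algorithm

Fix $\mu\in[0,1]$ and define the *cost* of a computation as

$$(1-\mu)\cdot\#\{\text{labels}\}+\mu\cdot\#\{\text{queries}\}.$$

Processing one point costs at most 1. The choice $\mu=0$ counts labels only.

SHARE has a target error $\epsilon>0$, a failure probability $\delta\in(0,1)$ and an exponent $L>0$. It also maintains a guess $M$ of the optimal cost. The principle is that each region receives *the same share of all four quantities*.

The possible shares are $u_j=2^j/n$ for $j\ge0$. For $u=u_j\le9$, *run $(k,j)$* is a separate copy of the subroutine of region $k$, with

$$\text{accuracy }\frac{u\epsilon}{\mathsf p_k},\qquad\text{exponent }1+uL,\qquad\text{failure probability }\frac{u\delta}{18}. \tag{2}$$

Under the guess $M$, this run may spend at most $uM$.

Every region first tries the smallest share. A region whose run does not finish doubles its share, which relaxes its accuracy and raises its allowance. If the shares handed out become too large in total, the guess is doubled. We call the work done for one value of $M$ a *phase*. Runs keep their state from one phase to the next and are never restarted.

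```
Algorithm 1  SHARE(ε, δ, L, μ)
for M = 1, 2, 4, ... do
    A ← [n];  W ← 0
    for j = 0, 1, 2, ... do
        W ← W + |A|·u_j
        if W > 9 then go to the next value of M
        for each k in A do
            while run (k,j) has not halted and (its cost so far) + 1 ≤ u_j·M do
                query the next point of X_k and pass it to run (k,j)
            if run (k,j) has halted then
                f_k ← its output;  remove k from A
        if A is empty then return the predictor f equal to f_k on each X_k
```

### 4.2 Theoretical Analysis

Fix the distribution and the inputs of SHARE. A nonincreasing function $C_k\colon(0,\infty)\to[0,\infty)$ is a *cost curve* for region $k$ if the following holds for each $u_j\le9$: run $(k,j)$, left to finish, costs at most $C_k(u_j)$ with probability at least $1-u_j\delta/18$. Cost curves may depend on the distribution in any way, and SHARE does not know them.

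An oracle that knew these curves would give region $k$ a fraction $v_k$ of the target error, and would choose $v$ to minimize $\sum_kC_k(v_k)$.

**Theorem 2 (SHARE).** *Let the subroutines be valid, and let $C_1,\dots,C_n$ be any cost curves. There is an event $E$ of probability at least $1-\delta$ on which the total cost of SHARE is at most*

$$36\Big(n+\inf\Big\{\sum_{k=1}^nC_k(v_k):\ v_k>0,\ \sum_{k=1}^nv_k=1\Big\}\Big).$$

*Moreover, for every $\lambda\ge0$, the returned predictor satisfies*

$$\mathbb P\big(E\text{ and }R(f)>R^*+(12+\lambda)\epsilon\big)\le e^{-\lambda L}.$$

The difficulty in the proof is selection bias. SHARE keeps the runs that finish early, and these may be the ones that are wrong. A union bound over regions, shares or phases would cost logarithmic factors. Instead, we list all runs in one predictable order, chosen so that the runs used in any phase form an initial segment. A single supermartingale then controls all phases together.

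To obtain guarantees under fixed budgets of $T$ queries and $N$ labels, we use the following *budgeted* version. Given $\delta\in(0,1)$, set $L=\log(3/\delta)$ and $\mu=N/(N+T)$. Execute SHARE$(2^{-i},\delta/(4i^2),L,\mu)$ on new data for $i=1,2,\dots$, and stop when a budget is about to be exceeded. Return the output of the last completed execution, or any proper predictor if there is none.

For a nonnegative vector $(a_k)_{k\in[n]}$, write

$$\Psi[a_k]=\Big(\sum_{k=1}^na_k^{2/3}d_k^{1/3}\Big)^3+L\Big(\sum_{k=1}^na_k\Big)^2.$$

**Corollary 3.** *There is a universal constant $c$ with the following property. For $\epsilon\in(0,1)$, put*

$$\Lambda=\log\frac{3n}{\epsilon\delta},\qquad \Gamma=\frac1\epsilon\Big(\sum_k\sqrt{\mathsf p_k(d_k+\Lambda)}\Big)^2+n\Lambda.$$

*Suppose that*

$$T\ge c\Big(\frac{\Psi[\mathsf p_k\sqrt{R_k^*}]}{\epsilon^2}+\Gamma\Big), \tag{3}$$

$$N\ge c\Big(\frac{K\,\Psi[\mathsf p_kR_k^*]}{\epsilon^2}+\min\Big\{\Gamma,\ K\Lambda^2\sum_k\theta_k^2(d_k+\Lambda)\Big\}\Big). \tag{4}$$

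*Then, with probability at least $1-\delta$, budgeted SHARE with SIWAL returns a predictor with $R(f)\le R^*+\epsilon$.*

*With the proper variant of SIWAL, the predictor is proper, and the same conclusion holds when (4) is replaced by*

$$N\ge cK\Big(\frac{\Psi[\sqrt{\theta_k}\,\mathsf p_kR_k^*]}{\epsilon^2}+\Lambda^2\sum_k\theta_k(d_k+\Lambda)\Big). \tag{5}$$

The algorithm is not given $\epsilon$, $K$, the $R_k^*$ or the $\theta_k$. Apart from lower-order terms, its excess error with SIWAL is of order

$$\sqrt{\frac{\Psi[\mathsf p_k\sqrt{R_k^*}]}{T}}+\sqrt{\frac{K\,\Psi[\mathsf p_kR_k^*]}{N}}.$$

### 4.3 Discussion

**Comparison with ORIWAL.** Up to constants, the leading terms in Theorem 2 of Cortes et al. [2019] are $\sum_k\mathsf p_k\sqrt{\theta_kKR_k^*c_k/T_k}$ for the excess error and $\sum_k\theta_kKR_k^*T_k$ for the number of labels, where $c_k=d_k+L+\log(nT_k)$. By Hölder's inequality, for any choice of the $T_k$, making the first term at most $\epsilon$ forces the number of queries and the label term to be at least

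$$\frac K{\epsilon^2}\Big(\sum_k(\theta_k\mathsf p_k^2R_k^*c_k)^{1/3}\Big)^3\quad\text{and}\quad\frac{K^2}{\epsilon^2}\Big(\sum_k(\theta_k\mathsf p_kR_k^*)^{2/3}c_k^{1/3}\Big)^3,$$

respectively. Since $\Psi[a_k]\le2(\sum_ka_k^{2/3}c_k^{1/3})^3$, the leading terms of (3), (4) and (5) are never larger than these, up to a constant. In (3) and (4) we save the factors $\theta_k$, one factor $K$, and the logarithms of $n$ and $T_k$. The confidence term $L$ is also paid once, instead of once in each region.

**The effect of the allocation alone.** Take the zero-one loss, constant $\delta$, masses $\mathsf p_k=1/n$ and two hypotheses in each region, so that $K=\theta_k=1$. Let one unknown region have $R_k^*=1/4$, and let the others have $R_k^*=n^{-3/2}/4$.

The leading term of (4) is then of order $(n\epsilon)^{-2}$. The allocation of ORIWAL in its Algorithm 1 is uniform, and its label bound is larger by a factor of order at least $\sqrt n$. The bound of Hanneke [2025] is larger by a factor $n$ when applied to the aggregate class, and by a factor $n^2$ when applied to each region with accuracy $\epsilon$.

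Any division of the label budget fixed in advance must lose a factor of order $n$ on such problems. Some region receives at most $N/n$ labels, and Theorem 4(a) below, applied to that region alone, forces $N=\Omega(1/(n\epsilon^2))$ for small $\epsilon$.

**Comparison with the single-region optimum.** Hölder's inequality gives

$$\Psi[\mathsf p_kR_k^*]\le(R^*)^2\Big(\sum_kd_k+L\Big).$$

So our leading term is never worse than that of Hanneke [2025] when $d_k$ and $\mathrm{VC}(\mathcal H_k)$ are comparable. His theorem also covers infinite classes with a deterministic output, and its lower-order terms are not comparable with ours.

### 4.4 SHARE with other subroutines

Theorem 2 uses nothing about SIWAL. For example, EIWAL is valid if it is stopped when its observable error bound [Cortes et al., 2019, Theorem 1] falls below the required accuracy. SHARE then competes with the best allocation for the cost that this subroutine actually incurs on the distribution at hand. That cost may be far below its worst-case bound, and may grow at different rates in different regions.

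The theorem also does not need finite hypothesis sets. With $\mu=0$ it applies to pool-based subroutines as well, by pausing a run before each label request instead of before each query. Suppose, for instance, that a self-terminating learner has a leading term of Hanneke's form, $(R_k^*/\epsilon)^2(\mathrm{VC}(\mathcal H_k)+\log(1/\gamma))$. Substituting (2) and minimizing over $v$ gives the leading term

$$\frac1{\epsilon^2}\Big(\sum_k(\mathsf p_kR_k^*)^{2/3}\big(\mathrm{VC}(\mathcal H_k)+\log(18n/\delta)\big)^{1/3}\Big)^3.$$

## 5 Lower Bounds

For $K\ge1$, consider the cost-sensitive loss on $\mathcal Z=\mathcal Y$ given by

$$\ell(-1,+1)=1,\qquad \ell(+1,-1)=1/K,\qquad \ell(y,y)=0.$$

Its slope asymmetry is $K$, and $K=1$ gives the zero-one loss. The next result applies to all algorithms, including those that know the marginal distribution and the numbers $r_k$ and that return improper randomized predictors.

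**Theorem 4.** *There is a universal constant $c'>0$ with the following property. Fix $K\ge1$, $\delta\in(0,1/10]$, masses $\mathsf p_k$, integers $m_k\ge1$ and numbers $r_k\in(0,1/(K+1)]$, and let $L=\log(3/\delta)$. There are hypothesis sets with $|\mathcal H_k|=2^{m_k}$ and a family of distributions, with a common marginal, region masses $\mathsf p_k$ and $r_k/2\le R_k^*\le r_k$, for which the following hold.*

*(a) Suppose an algorithm requests at most $N$ labels, where $N\ge8(K+1)(L+\sum_km_k)$. Then, for some distribution in the family, with probability greater than $\delta$,*

$$R(f)-R^*\ge c'\sqrt{K\,\Psi[\mathsf p_kr_k]/N}.$$

*(b) Suppose an algorithm makes at most $T$ queries, where $T\ge8\sum_k(m_k+L)/r_k$. Then, for some distribution in the family, with probability greater than $\delta$,*

$$R(f)-R^*\ge c'\sqrt{\Psi[\mathsf p_k\sqrt{r_k}]/T}.$$

Thus, for each choice of these parameters and all small enough $\epsilon$, conditions (3) and (4) are necessary up to a universal constant. One algorithm meets both bounds for all profiles $(r_k)$. For $n=K=1$, part (a) reduces to the lower bounds of Kääriäinen [2006] and Beygelzimer et al. [2009].

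The theorem is a worst-case statement over hypothesis sets of given sizes and losses of given slope asymmetry. Particular classes and losses can admit faster rates.

## 6 Conclusion

The best allocation across regions can be learned at the price of a constant factor, for any self-terminating regional learners. Together with SIWAL, this determines the leading terms of the minimax label and query complexities of region-based active learning.

We have not shown that the lower-order terms are optimal, and we do not claim that the factor $\theta_k$ in the proper bound is necessary. SIWAL enumerates its hypothesis set, as EIWAL does, and we have not evaluated it empirically. It would also be useful to have an analogue of Theorem 2 when the partition is learned along with the predictors.

## References

A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *ICML*, 2009.

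A. Carpentier and R. Munos. Finite time analysis of stratified sampling for Monte Carlo. In *NIPS*, 2011.

R. M. Castro, F. Hellström, and T. van Erven. Adaptive selective sampling for online prediction with experts. In *NeurIPS*, 2023.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

C. Cortes, G. DeSalvo, C. Gentile, M. Mohri, and N. Zhang. Region-based active learning. In *AISTATS*, 2019.

C. Cortes, G. DeSalvo, C. Gentile, M. Mohri, and N. Zhang. Adaptive region-based active learning. In *ICML*, 2020.

S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. In *Advances in Neural Information Processing Systems*, 2008.

P. Étoré and B. Jourdain. Adaptive optimal allocation in stratified sampling methods. *Methodology and Computing in Applied Probability*, 12, 2010.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28, 1997.

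S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

M. Kääriäinen. Active learning in the non-realizable case. In *ALT*, 2006.

N. Rittler and K. Chaudhuri. Agnostic multi-group active learning. In *NeurIPS*, 2023.

C. Tao, S. Blanco, J. Peng, and Y. Zhou. Thresholding bandit with optimal aggregate regret. In *NeurIPS*, 2019.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. A regret-variance trade-off in online learning. In *NeurIPS*, 2022.

C. Zhang and Y. Zhou. Towards fundamental limits for active multi-distribution learning. In *COLT*, 2025.

## A Proof of SIWAL

We begin with a standard concentration bound.

**Lemma 5.** *Let $X_1,X_2,\dots\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Put $S_t=\sum_{i\le t}X_i$ and $\bar S_t=\sum_{i\le t}\mathbb E[X_i\mid\mathcal F_{i-1}]$. For $B>0$, each of the inequalities*

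$$S_t\le2\bar S_t+B,\qquad \bar S_t\le2(S_t+B)$$

*holds for all $t$ with probability at least $1-e^{-B}$.*

*Proof.* On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(S_t-2\bar S_t)$ and $\exp(\bar S_t/2-S_t)$ are nonnegative supermartingales starting at 1. Ville's maximal inequality gives the claim. □

If $\epsilon\ge1$, Theorem 1 is immediate, so assume $\epsilon<1$. Since $B>1$, we always have $t_0\le2B/\epsilon$. It follows that

$$\nu\ge18\epsilon,\qquad \eta\le\frac1{144},\qquad m\le\frac{17\nu(d+s)}{\epsilon^2}.$$

Moreover, $2\eta b_V\le q_t\le1$. So all probabilities in Stage 2 are well defined, and $|z_t(h)|\le1/2$.

For $h\in U\subseteq\mathcal H$, write $R_U(h)=\mathbb E\,\ell_U(h,x,y)$. The difference $R(h)-R_U(h)$ is nonnegative, does not depend on $h$, and can only increase when $U$ shrinks.

For $h,g\in U$ we have $\rho_x(h,g)\le K(\ell_U(h,x,y)+\ell_U(g,x,y))$. We also have $b_U(x)\le2\max_{h\in U}\rho_x(h,h^*)$. Therefore, if $h^*\in U$ and $R_U(h)\le r$ for all $h\in U$, then

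$$\mathbb E\rho_x(h,g)\le2Kr\quad(h,g\in U),\qquad \mathbb E\,b_U(x)\le4\theta Kr. \tag{6}$$

Apply Lemma 5 to each sequence $S_t(h)$ of Stage 1, with zero increments once $h$ is removed or the stage has ended. Let $G$ be the event that both inequalities hold for all $h$ and $t$. This event is determined by Stage 1, and $\mathbb P(G)\ge1-2|\mathcal H|e^{-B}=1-\gamma/2$.

**Lemma 6.** *The sets $V_t$ are never empty. On $G$, for every $t\le t_0$, we have $h^*\in V_{t+1}$ and $R_{V_{t+1}}(h)\le36B/t$ for all $h\in V_{t+1}$. On $G$ we also have $\nu\le72(R^*+\epsilon)$.*

*Proof.* Let $t\le t_0$. The stage did not stop before round $t$, so some $g\in V_t$ has $S_{t-1}(g)<2B$. Then $S_t(g)\le3B$, and $g\in V_{t+1}$.

Now work on $G$, and suppose inductively that $h^*\in V_t$. For $h\in V_t$ we have $\bar S_t(h)=\sum_{i\le t}R_{V_i}(h)$. Hence $\bar S_t(h^*)\le\bar S_t(g)\le8B$. It follows that $S_t(h^*)\le17B$, so $h^*\in V_{t+1}$. Every $h\in V_{t+1}$ satisfies

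$$tR_{V_{t+1}}(h)\le\bar S_t(h)\le2(17B+B)=36B.$$

If $t_0\ge B/\epsilon$, then $\nu\le36\epsilon$. Otherwise $2B\le S_{t_0}(h^*)\le2t_0R^*+B$, which gives $\nu\le72R^*$. □

**Lemma 7.** *Condition on any outcome of Stage 1 in $G$. For both variants, the output satisfies*

$$\mathbb E\exp\big(s(R(f)-R^*)/\epsilon\big)\le e^s.$$

*Proof.* By Lemma 6, $h^*\in V$ and $R_V(h)\le\nu$ for all $h\in V$. Put $s'=\eta m\epsilon/2$, and note that $s'\ge d+s$.

*SIWAL.* Let $\mathbb E_t$ denote expectation given the past and the anchor $g_t$. Let $Z_t=\sum_hw_t(h)/(1+z_t(h))$ be the normalizing factor of the update. For independent $(x,y)\sim\mathcal D$ and $h\sim w_t$, abbreviate

$$\Delta=\ell(h(x),y)-\ell(g_t(x),y),\qquad \rho=\rho_x(h,g_t),\qquad q=q_t(x).$$

By the definition of $f_t$,

$$R(f_t)-R(g_t)=\mathbb E_t[\Delta]-2\eta\,\mathbb E_t[\rho\Delta/q].$$

Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,

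$$\begin{aligned}\mathbb E_tZ_t&\le1-\eta\,\mathbb E_t[\Delta]+2\eta^2\,\mathbb E_t[\Delta^2/q]\\&=1-\eta\big(R(f_t)-R(g_t)\big)+2\eta^2\,\mathbb E_t\big[(\Delta^2-\rho\Delta)/q\big].\end{aligned}$$

We have $|\Delta|\le\rho$ and $-\Delta\le\ell_V(g_t,x,y)$. Hence

$$\Delta^2-\rho\Delta\le\rho(|\Delta|-\Delta)\le2\rho\,\ell_V(g_t,x,y).$$

For each $x$, the average of $\rho/q$ over $h\sim w_t$ is at most 1. The last expectation in the bound on $\mathbb E_tZ_t$ is therefore at most $2R_V(g_t)\le2\nu$. Using $4\eta\nu=\epsilon/2$, we obtain

$$\mathbb E_tZ_t\le1-\eta\big(R(f_t)-R(g_t)-\epsilon/2\big).$$

We also have $\mathbb E_t[1+z_t(h^*)]=1+\eta(R^*-R(g_t))$. By the inequality of arithmetic and geometric means,

$$\mathbb E_t\sqrt{Z_t(1+z_t(h^*))}\le\exp\Big(-\frac\eta2\big(R(f_t)-R^*-\epsilon/2\big)\Big).$$

The predictor $f_t$ is determined by the past and $g_t$. So the product

$$\prod_{t=1}^m\sqrt{Z_t(1+z_t(h^*))}\,\exp\Big(\frac\eta2\big(R(f_t)-R^*-\epsilon/2\big)\Big)$$

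has expectation at most 1. On the other hand,

$$\prod_{t=1}^mZ_t(1+z_t(h^*))=\frac{w_1(h^*)}{w_{m+1}(h^*)}\ge e^{-d}.$$

Since $R(f)=\frac1m\sum_tR(f_t)$, it follows that

$$\mathbb E\exp\big(s'(R(f)-R^*)/\epsilon\big)\le e^{(d+s')/2}\le e^{s'}.$$

Jensen's inequality, applied with the power $s/s'\le1$, gives the claim.

*Proper variant.* Let $X_t(h)=Q_t[\ell(h^*(x_t),y_t)-\ell(h(x_t),y_t)]/b_V(x_t)$. For each $h\in V$, these variables are i.i.d., lie in $[-1,1]$ and have mean $R^*-R(h)$. They satisfy $\mathbb EX_t(h)^2\le\mathbb E|X_t(h)|\le2\nu$. From $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\mathbb E\exp\Big(\eta\sum_tX_t(h)+\eta m(R(h)-R^*)\Big)\le e^{2\eta^2\nu m}=e^{s'/2}.$$

The empirical minimizer $f$ has $\sum_tX_t(f)\ge0$. Summing over $h\in V$ therefore gives

$$\mathbb E\exp\big(2s'(R(f)-R^*)/\epsilon\big)\le e^{d+s'/2}\le e^{2s'}.$$

Jensen's inequality again gives the claim. □

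*Proof of Theorem 1.* Lemma 7 proves validity. The number of queries is $t_0+m$, which satisfies the stated bound on $G$ by Lemma 6.

By Lemma 5, outside an event of probability $e^{-B}\le\gamma/2$, the number of labels is at most $B$ plus twice the sum of the conditional expectations of the $Q_t$. We bound this sum on $G$, using (6) and Lemma 6.

Stage 1 contributes at most $t_0\le2B/\epsilon$, and also at most

$$1+\sum_{1\le t<B/\epsilon}\min\Big\{1,\frac{144\theta KB}t\Big\}=O\big(\theta KB\log(2+1/\epsilon)\big).$$

In the proper variant, Stage 2 contributes at most $4\theta K\nu m$. Together with $\nu\le72(R^*+\epsilon)$, this gives the stated bound for that variant.

In SIWAL, Stage 2 contributes at most

$$m\big(2K\nu+2\eta\min\{1,4\theta K\nu\}\big)=O\Big((d+s)\Big[\frac{K\nu^2}{\epsilon^2}+\frac{\min\{1,\theta K\nu\}}\epsilon\Big]\Big). \tag{7}$$

The inequality $\theta\nu/\epsilon\le\theta^2+\nu^2/\epsilon^2$ gives the label bound with the second entry of the minimum.

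For the first entry, there are two cases. If $R^*\ge\epsilon$, use $\nu\le144R^*$ in (7) and bound the minimum there by 1. If $R^*<\epsilon$, the number of queries is itself $O((B+s)/\epsilon)$. □

## B Proofs of SHARE

Whether a point is passed to a run depends only on its region and on the past. We may therefore give each run $(k,j)$ its own *tape*, consisting of an i.i.d. sequence from $\mathcal D_k$ and the coins of the run. The tapes are independent. The output and the total cost of a run, if it is left to finish, are functions of its tape.

Let $J$ be the least index with $u_J>9$, and consider the pairs $(k,j)$ with $0\le j\le J$. The *share* of $(k,j)$ is $u_j$. Pairs with $j=J$ are placeholders and are never run.

For $j<J$, let $\kappa_{k,j}$ be 1 plus the cost of the run just before its last query, or 0 if it makes no query. Then $\kappa_{k,j}$ is at most 1 plus the total cost of the run. If the run is served in phase $M$, it has halted at the end of its turn exactly when $\kappa_{k,j}\le u_jM$. Define

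$$\zeta_{k,0}=\infty,\qquad \zeta_{k,j}=\min_{i<j}\frac{\kappa_{k,i}}{u_i}\quad(j\ge1),$$

and call $(k,j)$ *live at $M$* if $\zeta_{k,j}>M$.

When phase $M$ reaches level $j$, the set $A$ consists of those $k$ for which $(k,j)$ is live at $M$. Consequently, phase $M$ returns a predictor exactly when the pairs live at $M$ have total share at most 9. In that case each $f_k$ is the output of a live pair. Since all runs halt almost surely, so does SHARE.

**Lemma 8.** *The pairs can be listed in a random order with the following properties.*

1. *The pair $(k,j)$ precedes $(k,j+1)$.*
2. *The identity of the $i$-th pair is determined by the tapes of the first $i-1$ pairs.*
3. *For every $M$, the pairs live at $M$ form an initial segment of the list.*

*Proof.* Call an unlisted pair $(k,j)$ *available* if $j=0$ or $(k,j-1)$ has been listed. Repeatedly list the available pair with the largest $\zeta_{k,j}$, breaking ties by the smallest $k$. Property 1 is clear. Property 2 holds because $\zeta_{k,j}$ depends only on the tapes of the pairs $(k,i)$ with $i<j$.

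The value $\zeta_{k,j}$ is nonincreasing in $j$. So the pair chosen at each step maximizes $\zeta$ among all unlisted pairs, whether available or not. The list is thus sorted by nonincreasing $\zeta$, which gives property 3. □

*Proof of Theorem 2.* Let $P$ be the longest initial segment of the list whose total share is at most 9. It contains no placeholder, and by property 3 it contains every run whose output is returned.

Reveal the tapes in the order of the list. By property 2, both the identity of the $i$-th pair and its membership in $P$ are known before its tape is revealed. Given the earlier tapes, that tape has its original distribution.

*The event $E$.* Let $G_{k,j}$ be the event in (1) for run $(k,j)$. Call the run *bad* if $G_{k,j}$ fails or if its total cost exceeds $C_k(u_j)$. This has probability at most $u_j\delta/9$. Hence the expected number of bad runs in $P$ is at most

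$$\frac\delta9\,\mathbb E\sum_{(k,j)\in P}u_j\le\delta.$$

Let $E$ be the event that $P$ contains no bad run. Then $\mathbb P(E)\ge1-\delta$.

*Error.* Let $f_{k,j}$ be the output of run $(k,j)$, and put

$$X_{k,j}=1_{G_{k,j}}\,\frac{\mathsf p_k\,(R_k(f_{k,j})-R_k^*)_+}{\epsilon}.$$

With $s=1+u_jL\ge1$, (1) and (2) give

$$\mathbb E\exp(sX_{k,j}/u_j)\le1+e^s\le e^{4s/3}.$$

The last step uses $e^s(e^{s/3}-1)\ge e(e^{1/3}-1)>1$. By Jensen's inequality with the power $u_jL/s\le1$,

$$\mathbb E\exp(LX_{k,j})\le\exp(4u_jL/3).$$

The partial products of $\exp(L(X_{k,j}-4u_j/3))$ along the list, stopped at the end of $P$, therefore form a supermartingale starting at 1. The shares in $P$ sum to at most 9, so

$$\mathbb E\exp\Big(L\sum_{(k,j)\in P}X_{k,j}\Big)\le e^{12L}.$$

The $X_{k,j}$ are nonnegative and the returned runs lie in $P$. Hence $R(f)-R^*\le\epsilon\sum_PX_{k,j}$ on $E$. Markov's inequality proves the error bound.

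*Cost.* Work on $E$, and fix a positive probability vector $v$. Put

$$M^\circ=n+\sum_kC_k(v_k),\qquad v_k'=\frac{1+C_k(v_k)}{M^\circ}.$$

Then $v'$ is also a probability vector. Let $j_k$ be the least index with $u_{j_k}\ge\max\{v_k,v_k'\}$. Either $j_k=0$ or $u_{j_k}<2\max\{v_k,v_k'\}$. In both cases $j_k<J$, and the set $F=\{(k,j):j\le j_k\}$ has total share

$$\sum_k\Big(2u_{j_k}-\frac1n\Big)\le\sum_k\Big(\frac1n+4v_k+4v_k'\Big)=9.$$

Let $M\ge M^\circ$, and suppose that the pairs live at $M$ have total share greater than 9. By property 3, they include $P$ and the next pair in the list. This longer segment has share greater than 9, so it contains a pair $(k,j)$ outside $F$, that is, with $j>j_k$.

By property 1, the pair $(k,j_k)$ belongs to $P$, so it is not bad. Therefore

$$\kappa_{k,j_k}\le1+C_k(u_{j_k})\le1+C_k(v_k)=v_k'M^\circ\le u_{j_k}M.$$

This gives $\zeta_{k,j}\le M$, which contradicts the fact that $(k,j)$ is live.

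Hence SHARE returns no later than the first phase with $M\ge M^\circ$, and that phase has $M<2M^\circ$. Phase $M$ costs at most $9M$. Summing over the phases gives a total cost of at most $36M^\circ$. The event $E$ does not depend on $v$, so we may take the infimum over $v$. □

*Proof of Corollary 3.* Put $\epsilon_i=2^{-i}$, and let $i_0$ be the least index with $13\epsilon_{i_0}\le\epsilon$. Then $\epsilon_{i_0}>\epsilon/26$ and $i_0=O(\Lambda)$. For the analysis, imagine that every execution is carried to completion.

*Cost curves.* Consider an execution $i\le i_0$ and a run in region $k$ with share $u\in[1/n,9]$. Its parameters satisfy

$$d_k+s\le3d_k+uL,\qquad B+s=O(d_k+\Lambda),\qquad \log\Big(2+\frac{\mathsf p_k}{u\epsilon_i}\Big)=O(\Lambda).$$

By Theorem 1, with the probability required of a cost curve, its numbers of queries and labels are at most a constant times

$$\frac{\mathsf p_k^2R_k^*}{\epsilon_i^2}\Big(\frac{d_k}{u^2}+\frac Lu\Big)+\frac{\mathsf p_k(d_k+\Lambda)}{u\epsilon_i} \tag{8}$$

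and

$$\frac{K(\mathsf p_kR_k^*)^2}{\epsilon_i^2}\Big(\frac{d_k}{u^2}+\frac Lu\Big)+\min\Big\{\frac{\mathsf p_k(d_k+\Lambda)}{u\epsilon_i},\ K\theta_k^2(d_k+\Lambda)\Lambda\Big\}, \tag{9}$$

respectively. Both expressions are nonincreasing in $u>0$. So a constant multiple of $\mu\cdot(8)+(1-\mu)\cdot(9)$ is a cost curve.

*Choice of $v$.* For a nonnegative vector $(a_k)$, omitting zero entries,

$$\sum_k\frac{a_k^2d_k}{v_k^2}=\Big(\sum_ka_k^{2/3}d_k^{1/3}\Big)^3\quad\text{if }v_k\propto a_k^{2/3}d_k^{1/3},$$

$$\sum_k\frac{a_k^2}{v_k}=\Big(\sum_ka_k\Big)^2\quad\text{if }v_k\propto a_k.$$

Take these two probability vectors for $a_k=\mathsf p_k\sqrt{R_k^*}$ and the same two for $a_k=\mathsf p_kR_k^*$, using the uniform vector if all $a_k$ vanish. Take a fifth probability vector proportional to $\sqrt{\mathsf p_k(d_k+\Lambda)}$.

Let $v$ be the average of the five. It is positive, and it dominates one fifth of each of them. At $u=v_k$, the sums over $k$ of (8) and (9) are thus

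$$O\Big(\frac{\Psi[\mathsf p_k\sqrt{R_k^*}]}{\epsilon_i^2}+\frac D{\epsilon_i}\Big)\quad\text{and}\quad O\Big(\frac{K\Psi[\mathsf p_kR_k^*]}{\epsilon_i^2}+\min\Big\{\frac D{\epsilon_i},\ K\Lambda\sum_k\theta_k^2(d_k+\Lambda)\Big\}\Big),$$

where $D=\big(\sum_k\sqrt{\mathsf p_k(d_k+\Lambda)}\big)^2$.

*Budgets.* Let $E_i$ be the event of Theorem 2 for execution $i$. For $i>i_0$ we use any cost curves, for example sufficiently large constants. All the $E_i$ hold with probability at least $1-\sum_i\delta/(4i^2)\ge1-\delta/2$.

On this event, sum the cost bounds over $i\le i_0$. The terms involving $1/\epsilon_i$ form geometric series. The remaining terms, including the additive $n$, are multiplied by $i_0=O(\Lambda)$. Each of the brackets in (3) and (4) is at least $n\Lambda$. So, if $c$ is large enough, the first $i_0$ executions cost at most

$$\frac{(1-\mu)N+\mu T}2=\frac{NT}{N+T}.$$

This quantity equals both $(1-\mu)N$ and $\mu T$. Hence neither budget is exceeded, and the returned predictor comes from an execution $i\ge i_0$.

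*Error.* For each $i\ge i_0$, apply the error bound of Theorem 2 with $\lambda=1+i-i_0$. Note that $(13+i-i_0)\epsilon_i\le13\epsilon_{i_0}\le\epsilon$. The probability that all the $E_i$ hold and some execution $i\ge i_0$ has excess error above $\epsilon$ is therefore at most $\sum_{\lambda\ge1}(\delta/3)^\lambda\le\delta/2$. This proves the first statement.

For the proper variant, (9) is replaced by

$$K\theta_k\Big[\frac{(\mathsf p_kR_k^*)^2}{\epsilon_i^2}\Big(\frac{d_k}{u^2}+\frac Lu\Big)+(d_k+\Lambda)\Lambda\Big].$$

The same argument, with $a_k=\sqrt{\theta_k}\,\mathsf p_kR_k^*$ in place of $\mathsf p_kR_k^*$, gives (5). □

## C Proof of the Lower Bounds

We combine a weighted form of Assouad's method with a two-point argument. We use two standard facts [Tsybakov, 2009, Chapter 2]:

- Pinsker's inequality: $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.
- The Bretagnolle–Huber inequality: $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$.

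*Proof of Theorem 4.* Put $\pi=1/(K+1)$. Region $k$ contains points $x_{k,1},\dots,x_{k,m_k}$, each of conditional mass $r_k/(\pi m_k)$. The remaining mass lies on one further point, whose label is always $+1$. The set $\mathcal H_k$ consists of all $2^{m_k}$ classifiers that predict $+1$ at this further point.

The family is indexed by signs $\sigma_{k,i}\in\{-1,+1\}$ and biases $\beta_k\in(0,1/2]$, with

$$\mathbb P(y=+1\mid x_{k,i})=\pi(1+\sigma_{k,i}\beta_k).$$

At $x_{k,i}$, predicting $-1$ has expected loss $\pi(1+\sigma_{k,i}\beta_k)$, and predicting $+1$ has expected loss $\pi(1-\sigma_{k,i}\beta_k/K)$. The best prediction is therefore $\sigma_{k,i}$, and $r_k/2\le R_k^*\le r_k$.

Let $\xi_{k,i}\in[0,1]$ be the probability, over the internal randomness of the returned predictor, that $f(x_{k,i})\ne\sigma_{k,i}$. Then

$$R(f)-R^*\ge\sum_{k,i}\frac{\mathsf p_kr_k\beta_k}{m_k}\,\xi_{k,i}. \tag{10}$$

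*Information bound.* Set $I_k=\pi N$ in case (a) and $I_k=r_kT$ in case (b). In both cases, the assumptions give $I_k\ge L$ and $\sum_km_k/I_k\le1/8$.

Let $P_\sigma$ be the law of the transcript and the output of the algorithm, and let $N_{k,i}$ be the number of labels requested at $x_{k,i}$. Put $\omega_{k,i}=\pi\,\mathbb E_\sigma[N_{k,i}]/I_k$. We claim that $\sum_{k,i}\omega_{k,i}\le1$.

In case (a), this is the label budget. In case (b), a query is decided before the point is seen. Hence $\mathbb E_\sigma N_{k,i}\le\mathbb E_\sigma[T_k]\,r_k/(\pi m_k)$, where $T_k$ is the number of queries in region $k$, and the claim follows from $\sum_kT_k\le T$.

The divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. For $q\in[\pi/2,3\pi/2]$ we have $q(1-q)\ge3\pi/8$. So changing the sign $\sigma_{k,i}$ gives a divergence of at most $11\pi\beta_k^2$ for each label requested at $x_{k,i}$. By the chain rule,

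$$\mathrm{KL}(P_\sigma\|P_{\sigma'})\le11\sum_{(k,i):\,\sigma_{k,i}\ne\sigma'_{k,i}}I_k\beta_k^2\,\omega_{k,i}. \tag{11}$$

Put $a_k=\mathsf p_kr_k/\sqrt{I_k}$. Then $\Psi[a_k]$ equals $(K+1)\Psi[\mathsf p_kr_k]/N$ in case (a), and $\Psi[\mathsf p_k\sqrt{r_k}]/T$ in case (b). It suffices to prove a lower bound of the order of the square root of each of the two terms of $\Psi[a_k]$.

*First term.* Let

$$S=\sum_ka_k^{2/3}m_k^{1/3},\qquad v_k=\frac{a_k^{2/3}m_k^{1/3}}S,\qquad \beta_k=\frac15\sqrt{\frac{m_k}{I_kv_k+m_k}}\le\frac15.$$

Using $(1+x)^{-1/2}\ge1-x/2$, we find

$$\mathsf p_kr_k\beta_k=\frac{S^{3/2}}5\,v_k\Big(1+\frac{m_k}{I_kv_k}\Big)^{-1/2}\ge\frac{S^{3/2}}5\Big(v_k-\frac{m_k}{2I_k}\Big).$$

Define $\Xi=\sum_{k,i}(v_k/m_k)\,\xi_{k,i}$, which lies in $[0,1]$. By (10),

$$R(f)-R^*\ge\frac{S^{3/2}}5\Big(\Xi-\frac1{16}\Big).$$

Let $\sigma^{k,i}$ be $\sigma$ with coordinate $(k,i)$ flipped. By Pinsker's inequality, Jensen's inequality and (11), every $\sigma$ satisfies

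$$\sum_{k,i}\frac{v_k}{m_k}\mathrm{TV}(P_\sigma,P_{\sigma^{k,i}})\le\Big(\frac{11}2\sum_{k,i}\frac{v_kI_k\beta_k^2}{m_k}\,\omega_{k,i}\Big)^{1/2}\le\sqrt{\frac{11}{50}}<\frac12.$$

The expectations of $\xi_{k,i}$ under $\sigma$ and under $\sigma^{k,i}$ sum to at least $1-\mathrm{TV}(P_\sigma,P_{\sigma^{k,i}})$. Averaging over a uniform $\sigma$ gives $\mathbb E\,\Xi\ge1/4$.

Hence some $\sigma$ has $P_\sigma(\Xi\ge1/8)\ge1/7>\delta$. On that event the excess error is at least $S^{3/2}/80$. Since $m_k\ge d_k$, this gives the bound for the first term.

*Second term.* Put $L'=\log(1/(5\delta))$. Since $L=L'+\log15$ and $L'\ge\log2$, we have $L/5\le L'\le L$. Take $\beta_k=\sqrt{L'/(11I_k)}$, which is at most $1/2$.

Compare the sign vector with all entries $+1$ and the one with all entries $-1$. By (11), the divergence between the two laws is at most $L'$. By (10), the two excess errors of any predictor sum to at least

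$$g=\sqrt{L'/11}\,\sum_ka_k.$$

Let $A$ be the event that the excess error under the first distribution is at least $g/2$. On $A^c$, the excess error under the second distribution is at least $g/2$. By the Bretagnolle–Huber inequality, under one of the two distributions the excess error is at least $g/2$ with probability at least $e^{-L'}/4=5\delta/4>\delta$. This gives the bound for the second term.

Choosing the construction that corresponds to the larger of the two terms completes the proof. □
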